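# Safewalk: Preserving the Random Walks of a Directed Query Log under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Search and mining algorithms often use a query log by running random walks on its graph of reformulations and clicks. This graph is directed, its vocabulary is infinite, and its paths run through queries too rare to publish. We show that its walks can nevertheless be released with pure ε-differential privacy.

Fix a public pool of $n$ queries and URLs. Let $N$ bound $n$ plus the length of the log, and let the protected data account for at most $q$ transitions. We assume that the graph is balanced, meaning that each vertex is entered as often as it is left. Every set of sessions gives such a graph. With high probability, one polynomial-time release determines the transition counts of the walk watched on any $k$ pool items, with additive error $k^2(q/\epsilon)\,\mathrm{polylog}\,N$. The bound has no multiplicative term and no dependence on walk length or mixing time. For constant $k$, every hitting probability is then estimated within a polylogarithmic factor of a local lower bound for estimating it alone. Without balance, this factor must be $\Omega(\sqrt n)$.

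## Introduction

Much of the value of a query log lies in its paths. A query leads to a reformulation, which leads to a page that other users reached from other queries. Random-walk retrieval follows these paths to connect items that may never appear in the same session (Craswell and Szummer 2007).

Zhang et al. (2016) asked whether a log released with pure differential privacy can still support such algorithms. Their framework, Safelog, draws on an external query pool and publishes noisy counts of queries, clicks and query transitions. Its utility is measured experimentally, in part by running random walks on those counts.

Noisy counts cannot preserve walks in general. Suppose that many users move from $s$ to $t$, and as many from $s'$ to $t'$, each through a personal query that nobody else types. Exchanging the two destinations changes no count among the common items, although it changes where the walks go. Short walks can be handled by perturbing their statistics directly, at a cost polynomial in their length. A long walk is harder, because one transition can affect almost every pair of items.

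We give a framework, Safewalk, that preserves walks of unrestricted length on balanced directed graphs. The walk runs on the complete log, including all rare queries. The pool only names the items that an analyst may ask about.

With $n$, $N$ and $q$ as in the abstract, the contributions are the following. (1) One ε-differentially private release gives the walk watched on every set of $k$ pool items, with additive error $O(k^2(q/\epsilon)\log^{22}N)$ in its transition counts (Theorems 1 and 2). (2) The same release gives the expected count, under the log's Markov model, of every session pattern on $k$ pool items, with a further factor $O(k^2)$. (3) We show that the dependence on $q/\epsilon$ is optimal, that at least linear dependence on $k$ is necessary, and that balance cannot be dropped (Theorem 3). (4) We derive guarantees for ranking and clustering and, in exponential time, a synthetic log in plain session format.

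The results are theoretical. The logarithmic exponent has not been optimized and is too large for deployment.

## Related Work

Korolova et al. (2009) released queries and clicks with $(\epsilon,\delta)$-differential privacy, and Götz et al. (2012) studied the limits of pure privacy for search logs. Safelog (Zhang et al. 2016) added transitions and the query pool. Its privacy argument needs every string to enter the pool with a fixed positive probability, which a finite pool cannot provide. We make no such assumption. Later work has improved the selection of items to publish (Gopi et al. 2020; Chen et al. 2025). Such a method can supply our pool at its own privacy cost.

The closest results concern undirected graphs. Blocki et al. (2012) released Laplacian sketches. Liu, Upadhyay, and Zou (2024) released effective resistances, commute times and hitting times. For constant ε, their resistance error is about the maximum unweighted degree divided by the squared spectral gap. Preserving all cuts requires additive error at least linear in $n$, even with some multiplicative error (Liu and Meng 2026). Epasto et al. (2022) studied personalized PageRank from a given source. Gupta, Guzmán, and Ullah (2026) and Benvenuti et al. (2026) studied private estimation of Markov chains. We know of no earlier polylogarithmic bound for all hitting probabilities of a balanced directed graph.

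We borrow several tools. Nested Schur complements come from Laplacian solvers (Kyng et al. 2016; Cohen et al. 2018), and Durfee et al. (2019) exploit their description by walks. Our hubs resemble the congestion reduction sets of Axiotis, Mądry, and Vladu (2021). Their analysis uses a doubling argument familiar from greedy independent sets (Blelloch, Fineman, and Shun 2012). Their privacy proof adapts the one-sided argument of Ghazi et al. (2024), which builds on Kaplan, Mansour, and Stemmer (2021). Our linear solver combines the tree counter (Dwork et al. 2010; Chan, Shi, and Song 2011) with the cup game of Dietz and Sleator (1987).

## Background & Preliminaries

Queries and URLs belong to a countable domain that also contains a boundary symbol $o$. A session $x_1,\dots,x_r$ is recorded as the closed walk $o,x_1,\dots,x_r,o$. Let $w(u,v)$ count the steps from $u$ to $v$ in the log. The graph $w$ is *balanced*:

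$$d(u):=\sum_v w(u,v)=\sum_v w(v,u).$$

We allow any balanced graph with finitely many nonzero weights, all nonnegative. Thus one may also close each session on its own first query, or record a click as a round trip. The random walk moves from $u$ to $v$ with probability $w(u,v)/d(u)$.

**Definition.** Balanced graphs $w,w'$ are *neighbors* if $\|w-w'\|_1\le q$. A mechanism $\mathcal A$ is *ε-differentially private* if $\Pr[\mathcal A(w)\in O]\le e^\epsilon\Pr[\mathcal A(w')\in O]$ for all neighbors and all events $O$ (Dwork et al. 2006).

This protects any user with at most $q$ steps. With $q=4$, it protects any single action in sessions of unbounded length.

We assume $0<\epsilon\le1\le q$. The pool $V$ is public, contains $o$, and has size $n\ge2$. A public number $N\ge n$ is given. Accuracy and running time require $N\ge n+\|w\|_1$, but privacy does not.

**The watched walk.** For a finite set $A$, an *excursion* is a path $\gamma=(v_0,\dots,v_r)$, $r\ge1$, that meets $A$ exactly at its two ends. Give it mass

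$$\nu_A(\gamma)=\frac{\prod_{j=0}^{r-1}w(v_j,v_{j+1})}{\prod_{j=1}^{r-1}d(v_j)},$$

or zero if the numerator vanishes. This is $d(v_0)$ times the probability of following $\gamma$. Since $d$ is stationary, vertices of positive degree are recurrent. Hence $\nu_A$ has total mass $\sum_{s\in A}d(s)$.

The *flow* $c_A(s,t)$ is the mass of the excursions from $s$ to $t$. The flows, including the loops $c_A(s,s)$, are the transition counts of the walk after all symbols outside $A$ are erased. Put $\kappa_A(s)=\sum_{t\ne s}c_A(s,t)$.

**Lemma 1.** *For balanced $w,w'$ and every finite $A$, we have $\|\nu_A-\nu'_A\|_1\le4\|w-w'\|_1$.*

*Proof.* First let $w'=w+w_1$ with $w_1\ge0$ balanced. Define $\nu^0$ using $w$ in the numerator and $d'$ in the denominator. Then $\nu^0\le\nu_A$ and $\nu^0\le\nu'_A$. Along a path with edges $e_j$,

$$\prod_j w'(e_j)-\prod_j w(e_j)\le\sum_j w_1(e_j)\prod_{i\ne j}w'(e_i).$$

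Divide by the interior degrees $d'$ and sum over excursions. The terms with $e_j=(a,b)$ sum to $w_1(a,b)$ times two probabilities: that the reversed walk from $a$ reaches $A$, and that the walk from $b$ does. So $\nu'_A-\nu^0$ has mass at most $\|w_1\|_1$. The same holds for $\nu_A-\nu^0$, because $\nu_A$ has no more total mass than $\nu'_A$. The distance is therefore at most $2\|w_1\|_1$.

In general, assume by symmetry that $p=(w'-w)_+$ has $\|p\|_1\le\|w-w'\|_1/2$. The balanced graph $w+p+p^\top$ dominates both $w$ and $w'$, and is within $\|w-w'\|_1$ of each. Apply the first case twice. ∎

**Padding.** The algorithm adds edges of weight $1/(2n)$ in both directions between $o$ and every other pool item. This connects the pool and changes each flow by at most 4. Within the algorithm and its analysis, the notation refers to the padded graph.

**Matrices.** For nonempty $T\subseteq V$, let $K_T$ have off-diagonal entries $-c_T(s,t)$ and diagonal entries $\kappa_T(s)$. Write $L=K_V$. A star denotes the corresponding object for the reversed graph.

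Reversal preserves the mass of a path, so $K_T^*=K_T^\top$. Thus $K_T$ has zero row sums and zero column sums. In particular,

$$C(s,t):=c_{\{s,t\}}(s,t)$$

is symmetric and positive for distinct $s,t\in V$, and $c_A(s,t)\le C(s,t)$. By Lemma 1, the entries of $K_T$ have total $\ell_1$ sensitivity at most $8q$.

Let $H_T(v,t)$ be the probability that the walk from $v\in V$ first meets $T$ at $t$, counting time zero. Call $x\in\mathbb R^V$ *harmonic* at $v$ if $(Lx)_v=0$. A vector harmonic outside $T$ equals $H_Tx_T$.

Conditioning on the next visit to $V$ shows that $LH_T$ is $K_T$ extended by zero rows. Transposing this identity for the reversed graph gives

$$(H_T^*)^\top Lx=K_Tx_T\qquad\text{for all }x\in\mathbb R^V.\tag{1}$$

The rows of $H_T^*$ are probability vectors, and its rows in $T$ form the identity. Hence

$$\|K_Tx_T\|_1\le\|Lx\|_1,\qquad\text{and}\qquad \|Lx\|_1\le2\|(Lx)_{V\setminus T}\|_1\ \text{ if }x_T=0.\tag{2}$$

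## The Query Log Anonymization Algorithm

Safewalk builds a multilevel basis in which every hitting probability, viewed as a function of the starting point, is well approximated using coefficients of small $\ell_1$ norm. It releases an approximation to this basis, another for the reversed walk, and the matrix that couples them.

Let $\ell=\lceil c_0\log N\rceil$ for a sufficiently large absolute constant $c_0$. Set

$$h=\lfloor\log_2n\rfloor+1,\quad \epsilon_0=\frac{\epsilon}{2h^2},\quad \eta=\frac{8q}{\epsilon_0},\quad \mu=\eta\ell,\quad \lambda=4\eta\ell^4,\quad B=48\ell^4.$$

**Algorithm 1: Safewalk**

1. Pad the graph.
2. Set $U_0=V$, then $U_{i+1}=\mathrm{Hubs}(U_i)$ for $0\le i\le h-2$, and $U_h=\emptyset$.
3. Set $T_h=\{o\}$. For $i=h-1,\dots,0$, set $T_i=T_{i+1}\cup U_i$ and $F_i=T_i\setminus T_{i+1}$.
4. For each $j<h$, start from the identity matrix on $T_j$. Call Extend for $i=j-1,\dots,0$ to add the rows in $F_i$, and keep the columns in $F_j$. These columns together form $\hat\Phi\in[0,1]^{V\times(V\setminus\{o\})}$.
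5. Repeat step 4 on the reversed graph to obtain $\hat\Phi^*$.
6. Let $M$ be block diagonal with blocks $K_{T_i}[F_i,F_i]$. Add independent $\mathrm{Lap}(\eta)$ noise to each block entry to obtain $\hat M$, and to each $d(v)$, $v\in V$, to obtain $\hat d$.
7. Release $\hat\Phi,\hat\Phi^*,\hat M,\hat d$.

**The routine Extend.** Its input is a matrix whose rows are probability vectors indexed by $T_{i+1}$. It adds rows for $F_i$, aiming to make $K_{T_i}Z$ small on those rows of the completed matrix $Z$.

Let $J$ be the power of two in $[N,2N)$. In round $\tau=1,\dots,J$, the routine forms a matrix $Z^\tau$ that has the given rows on $T_{i+1}$. Define

$$S^\tau=\frac1J\sum_{\sigma\le\tau}(K_{T_i}Z^\sigma)_{F_i}.$$

Row $u\in F_i$ of $Z^\tau$ is the unit vector of a column $c$ that minimizes a noisy estimate of $S^{\tau-1}_{u,c}$.

The estimates come from a tree counter. Whenever a dyadic interval of rounds ends, its contribution to $S$ is recorded with independent $\mathrm{Lap}(\eta\ell)$ noise in each entry. A prefix is estimated by adding at most $\ell$ such records. The output is $Z=J^{-1}\sum_\tau Z^\tau$, whose rows are probability vectors.

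**Lemma 2.** *With probability at least $1-N^{-5}$, every entry of $(K_{T_i}Z)_{F_i}$ has magnitude at most $\lambda$.*

*Proof.* With this probability, all noise variables have magnitude at most $\eta\ell^2$. Every estimate then has error at most $\xi=\eta\ell^3$.

Fix $u$, and let $v$ be row $u$ of $-S^\tau$. A round adds $(\kappa_{T_i}(u)/J)(a-\mathbf 1_c)$ to $v$, where $a$ is a probability vector and $\kappa_{T_i}(u)\le J$. So the entries of $v$ sum to zero, each moves by at most 1, and only the chosen entry can decrease.

Before the round, $v_c\ge\max v-2\xi\ge-2\xi$. Hence no entry ever falls below $-2\xi-1$. After the round, $v_c\ge\max v-\zeta$, where $\zeta=2\xi+2$.

Let there be $n'\le n$ columns. We claim that the average of the $r$ largest entries is always at most

$$\beta_r=\zeta\sum_{j=r+1}^{n'}\frac1j.$$

This holds initially. After a round, let $I$ index the $r$ largest entries, with average $\alpha$. If $c\in I$, the sum over $I$ did not increase, so $\alpha\le\beta_r$. Otherwise the sum over $I\cup\{c\}$ did not increase. Then $r\alpha+(\alpha-\zeta)\le(r+1)\beta_{r+1}$, which again gives $\alpha\le\beta_r$.

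Taking $r=1$, we obtain $\|v\|_\infty\le\zeta\ell\le\lambda$. Finally, $S^J=(K_{T_i}Z)_{F_i}$. ∎

## Hub Generation

Given $U\subseteq V$, the routine Hubs finds a smaller set $T$ such that few walks from $U$ pass through any one item before reaching $T$. It returns $\emptyset$ if $U=\emptyset$.

Form the *probe graph* by joining a new vertex $z$ to each $u\in U$ with weight $\mu$ in both directions. Let

$$\pi=(\nu_{\{z\}}+\nu^*_{\{z\}})/\mu$$

in this graph. Its total mass is $2|U|$. The *prefix* of a path is the set of pool items that it visits strictly before its first visit to $T$. Let $f_T(s)$ be the $\pi$-mass of the paths whose prefix contains $s$. For $s\notin T$,

$$f_T(s)=\sum_{u\in U}\big(\Pr_u[s\text{ before }T\cup\{z\}]+\Pr\nolimits_u^*[s\text{ before }T\cup\{z\}]\big).$$

This quantity can only decrease as $T$ grows.

Start with $T=\emptyset$ and put $a_j=(16j+8)\ell^2$. Run the following phase for $j=0,\dots,\lceil\log_2n\rceil$.

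1. Draw a fresh Poisson sample of paths with intensity $\pi$.
2. Make each pool item a *candidate* independently with probability $p_j=\min\{1,2^j/n\}$.
3. Scan the candidates in a fixed order. For candidate $s$, let $X$ count the sampled paths whose prefix contains $s$ and fewer than $\ell$ items already selected in this phase. Select $s$ with probability $\min\{1,2^{(X-a_j-8\ell^2)/\ell}\}$.
4. At the end of the phase, add the selected items to $T$.

There are at most $\ell$ phases, and $a_{j+1}\le24\ell^3$ in each of them.

**Lemma 3.** *With probability at least $1-N^{-5}$, the output satisfies $|T|\le|U|/2$ and $f_T(s)\le24\ell^3$ for all $s\in V$.*

*Proof.* In phase $j$, call $s$ *heavy* if $f_T(s)\ge a_j$. Call a path *crowded* if its prefix contains at least $\ell$ heavy candidates. The phase *succeeds* if:

- (i) the crowded paths have $\pi$-mass at most $N^{-10}$;
- (ii) only heavy items are selected;
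- (iii) every candidate with $f_T(s)\ge a_{j+1}$ is selected.

We bound the probability that phase $j$ is the first to fail.

Fix a path and suppose $j\ge1$. At the start of phase $j-1$, list the items of its prefix that have $f_T\ge a_j$, in order of first visit. Except with probability $e^{-\ell/20}$, the initial run of non-candidates in this list has length at most $\ell/(20p_{j-1})$. If phase $j-1$ succeeds, the first candidate in the list is selected. So all heavy items in the prefix during phase $j$ belong to that initial run.

Since $p_j\le2p_{j-1}$, the number of new candidates in such a run is binomial with mean at most $\ell/10$. It reaches $\ell$ with probability at most $(e/10)^\ell$. This last bound also applies in phase 0, where the expected number of candidates is 1. Integrating over $\pi$ and applying Markov's inequality shows that (i) fails, after earlier successes, with probability at most $2nN^{10}e^{-\Omega(\ell)}$. Given (i), the sample contains a crowded path with probability at most $N^{-10}$.

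The number of sampled prefixes containing $s$ is Poisson with mean $f_T(s)$. By Chernoff bounds, except with probability $ne^{-\Omega(\ell)}$, it is at most $a_j+4\ell^2$ for every non-heavy item, and at least $a_j+8\ell^2$ whenever $f_T(s)\ge a_{j+1}$. A non-heavy item is then selected with probability at most $2^{-4\ell}$, which gives (ii).

If (ii) holds and no sampled path is crowded, then $X$ always equals the full Poisson count. This gives (iii). For large $c_0$, the total failure probability is at most $N^{-5}$.

In a successful phase, the values $f_T(s)$ of the selected items sum to at most $2|U|\ell+nN^{-10}\le3|U|\ell$. Each value is at least $8\ell^2$. Thus at most $3|U|/8$ items are selected over all phases. In the last phase every item is a candidate, so (iii) gives the bound on $f_T$. ∎

## Proof of Differential Privacy

**Theorem 1.** *Algorithm 1 is ε-differentially private on balanced graphs. If $N\ge n+\|w\|_1$, it runs in expected time polynomial in $N$, given exact arithmetic and sampling.*

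*Proof.* We show that each call costs at most $\epsilon_0$.

*Hubs.* Fix a phase, its initial set $T$, its candidates and its outcome. Add one path to the sample. No rejection becomes more likely. At most $\ell$ selections become more likely, each by a factor of at most $2^{1/\ell}$. So the probability of the outcome at most doubles.

Let $\pi,\pi'$ come from neighbors. Put $\pi^0=\min\{\pi,\pi'\}$ and $a=\|\pi-\pi^0\|_1$. A sample from $\pi$ is a sample from $\pi^0$ together with an independent $\mathrm{Poisson}(a)$ number of extra paths. There are no extra paths with probability $e^{-a}$, and $\mathbb E\,2^{\mathrm{Poisson}(a)}=e^a$. Hence every outcome satisfies

$$e^{-a}\Pr_{\pi^0}[\text{outcome}]\le\Pr_\pi[\text{outcome}]\le e^a\Pr_{\pi^0}[\text{outcome}].$$

Applying this to $\pi'$ as well bounds the privacy cost by $\|\pi-\pi'\|_1\le8q/\mu=\epsilon_0/\ell$, using Lemma 1. There are at most $\ell$ phases.

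*Extend.* Fix the transcript of noisy records. It determines every $Z^\tau$. These matrices have probability vectors as rows, so the contribution of one round has $\ell_1$ sensitivity at most $8q/J$. Each round lies in at most $\ell$ dyadic intervals. The centers of the Laplace variables therefore move by at most $8q\ell$ in total, and the density of the transcript changes by a factor of at most $e^{\epsilon_0}$.

*Composition.* Each block of $\hat M$ costs at most $\epsilon_0$, as does $\hat d$. The number of calls is $(h-1)+h(h-1)+h+1\le2h^2$. Adaptive composition gives ε.

Each $K_T$ is computed by linear algebra on the graph. We count its nonzero edges in the input size, and there are at most $N$ of them for a log with integer counts. For general real weights, the running time is polynomial in $N$ and this input size. A phase of Hubs simulates $2|U|$ excursions in expectation. Each has expected length $O(N)$, because the mean return time to $z$ is the total weight divided by $d(z)$. ∎

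## Web Search Task and Utility Function

We measure utility by how well the release describes the walk watched on a set $A$ chosen later by an analyst. For example, $A$ may contain a query and ten candidate documents.

If $o\in A$, a *pattern* on $A$ is any set of finite sequences over $A$. An example is "searches for $a$, later searches for $b$ twice, and never clicks $c$." Its *count* is the $\nu_{\{o\}}$-mass of the excursions that match it after the symbols outside $A$ are erased. For a session log, this is the number of sessions times the probability that a session generated by the walk matches. It is a statistic of the Markov model, not of the raw sessions.

**Theorem 2.** *Let $w$ be balanced and $N\ge n+\|w\|_1$. With probability at least $1-1/N$, the following hold simultaneously for all $k\ge2$ and all $A\subseteq V$ with $|A|=k$.*

*(a) Linear programs of polynomial size, built from the release alone, give estimates with*

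$$|\hat c_A(s,t)-c_A(s,t)|\le E_k=O\!\left(\frac{k^2q\log^{22}N}{\epsilon}\right)\qquad\text{for all distinct }s,t\in A.$$

*(b) If $o\in A$, the release determines a balanced graph on $A$ in which every pattern has its true count, up to $O(k^2E_k)$.*

For retrieval, fix a query $s\in A$ with $\kappa_A(s)>0$. Score $t\in A\setminus\{s\}$ by the probability that the walk from $s$ reaches it before the other candidates:

$$p(t)=c_A(s,t)/\kappa_A(s).$$

Let $\hat p$ be the normalized estimates, or any distribution if they all vanish.

**Corollary 1.** *On the event of Theorem 2, $\|\hat p-p\|_1\le2kE_k/\kappa_A(s)$ for all such $A$ and $s$. Ranking by $\hat p$ loses at most this much discounted cumulative gain, for gains $p$ and any nonincreasing discounts in $[0,1]$.*

*Proof.* Normalizing nonnegative vectors $x,y$ leaves them at distance at most $2\|x-y\|_1/\|y\|_1$. For the second claim, let $\theta(t)$ and $\hat\theta(t)$ be the discounts of $t$ in the true and estimated rankings. The latter ranking is optimal for $\hat p$. Hence $\langle p,\theta-\hat\theta\rangle\le\langle p-\hat p,\theta-\hat\theta\rangle\le\|p-\hat p\|_1$. ∎

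### Proof of Theorem 2

Assume that Lemmas 2 and 3 hold for every call, and that all noise in step 6 has magnitude at most $\lambda$. This has probability at least $1-2h^2N^{-5}\ge1-1/N$. The rest of the proof is deterministic, and applies equally to the reversed graph.

For every $i<h$ and $s\in V\setminus T_{i+1}$, the probe graph of $U_i$ satisfies

$$\sum_{u\in U_i}\Pr_u[s\text{ before }T_{i+1}\cup\{z\}]\le24\ell^3.\tag{3}$$

For $i<h-1$, this follows from Lemma 3 and $U_{i+1}\subseteq T_{i+1}$. For $i=h-1$, it follows from $|U_{h-1}|\le1$.

**Step 1: The released basis.** Let $\Phi$ be the exact basis, whose column $u\in F_i$ is $H_{T_i}\mathbf 1_u$. Put $R=(\Phi^*)^\top L$. By (1),

$$(Rx)_u=(K_{T_i}x_{T_i})_u\quad(u\in F_i),\qquad\|Rx\|_\infty\le\|Lx\|_1.$$

Write $\|\cdot\|_{\max}$ for the largest absolute entry. Then $R\Phi=M$, and

$$\|R\hat\Phi-M\|_{\max},\quad\|(\hat\Phi^*)^\top L\Phi-M\|_{\max},\quad\|\hat M-M\|_{\max}\ \le\ \lambda.\tag{4}$$

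To check this, take a row in $F_i$ and a column in $F_j$. On $T_j$, that column of both $\Phi$ and $\hat\Phi$ is a unit vector. This gives exactly the entry of $M$ when $i\ge j$. When $i<j$, the entry of $R\Phi$ is zero by harmonicity, and Lemma 2 bounds the entry of $R\hat\Phi$. The middle bound in (4) is the transpose of the first bound for the reversed graph.

We measure errors in the norm

$$\|x\|_\circ=\max\{\|x\|_\infty,\ \|Rx\|_\infty/\lambda\}.$$

**Step 2: Harmonic vectors have small coefficients.**

**Lemma 4.** *Let $1\le j\le h$ and $|A|\le k$. Suppose that $g$ vanishes on $T_j$, is harmonic outside $A\cup T_j$, and has $\|g\|_\infty\le1$. Then $g=\Phi y+r$, where*

$$\|y\|_1\le kB,\qquad\|Lr\|_1\le2\lambda kB.$$

*Moreover, some vector $e$ agrees with $\hat\Phi y-g$ on $A$, vanishes on $T_{j-1}$, and has $\|e\|_\circ\le5kB$.*

*Proof.* Write $P_ix=H_{T_i}x_{T_i}$. For $i<j$, put $g_i=g-P_{i+1}g$ and $A_i=A\cup T_{i+1}$. The vector $g_i$ vanishes on $T_{i+1}$, is harmonic outside $A_i$, and is bounded by 2. Since $P_0=I$, $P_jg=0$ and $P_iP_{i+1}=P_{i+1}$,

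$$g=\sum_{i<j}P_ig_i.$$

Run the walk from $v$ in the probe graph of $U_i$ until it meets $A_i\cup\{z\}$. Let $g'_i(v)$ be the expected value of $g_i$ there, with value zero at $z$. By (3),

$$\sum_{u\in U_i}|g'_i(u)|\le48k\ell^3=kB/\ell.$$

Let $\delta_i=g_i-g'_i$. It vanishes on $A_i$. Outside $A_i$, conditioning on the next visit to $V\cup\{z\}$ gives $(L\delta_i)_v=\mu g'_i(v)$ for $v\in U_i$, and zero otherwise. Hence (2) gives

$$\|LP_i\delta_i\|_1\le\|L\delta_i\|_1\le2\lambda kB/\ell.$$

Set $y=g'_i$ on $F_i$ for $i<j$, and $y=0$ elsewhere. Set $r=\sum_{i<j}P_i\delta_i$. Each $g'_i$ vanishes on $T_{i+1}$, so $\sum_{i<j}P_ig'_i=\Phi y$. Since $F_i\subseteq U_i$ and $j\le\ell$, the first assertion follows.

Now put $e=\hat\Phi y-g+\delta_{j-1}$. It agrees with $\hat\Phi y-g$ on $A$. On $T_{j-1}$, we have $\hat\Phi y=g'_{j-1}$ and $g=g_{j-1}$, so $e=0$ there. Also $\|e\|_\infty\le kB+5$, and

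$$Re=(R\hat\Phi-M)y-Rr+R\delta_{j-1}$$

has entries of magnitude at most $5\lambda kB$. ∎

Suppose $g^*$ satisfies the hypotheses of Lemma 4 for the reversed graph. Then, for every $x$,

$$(g^*)^\top Lx=(y^*)^\top Rx+(L^\top r^*)^\top x,\qquad\text{so}\qquad|(g^*)^\top Lx|\le3\lambda kB\|x\|_\circ.\tag{5}$$

For $t\in A$, let $g_A^t$ be $H_A\mathbf 1_t$ minus its value at $o$. It satisfies Lemma 4 with $j=h$. Since $L$ has zero column sums, (1) gives

$$(g_A^{s*})^\top Lx=(K_Ax_A)_s.\tag{6}$$

Taking $A=\{s,t\}$ in (5) and (6), we obtain

$$C(s,t)\,|x_s-x_t|\le6\lambda B\|x\|_\circ.\tag{7}$$

Thus errors in the basis are nearly equal at strongly linked items. The decoder must next learn which items are strongly linked.

**Step 3: A rough estimate for pairs.** From the release, compute

$$D(s,t)=\max\{(\hat\Phi y)_s-(\hat\Phi y)_t:\ \|y\|_1\le1,\ \|\hat My\|_\infty\le\lambda\},$$

and set $\bar C(s,t)=18\lambda B/D(s,t)$.

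**Lemma 5.** *For distinct $s,t\in V$, we have $D(s,t)>0$ and*

$$C(s,t)\le\bar C(s,t)\le36B\,\big(4C(s,t)+486\lambda B^2\big).$$

*Proof.* Write $C=C(s,t)$. By (4), every feasible $y$ has $\|\hat\Phi y\|_\circ\le3$. Hence (7) gives $C\,D(s,t)\le18\lambda B$.

For the other direction, let $b=\mathbf 1_s-\mathbf 1_t$. Let $G_j$ be the inverse of the principal submatrix of $L$ on $V\setminus T_j$, extended by zeros. Its entry $G_j(v,u)$ is the expected number of visits to $u$ before $T_j$, starting from $v$, divided by $d(u)$. Therefore $G_j(v,u)\le G_j(u,u)$. Reversal gives $G_j(u,v)\le G_j(u,u)$ as well.

It follows that $G_jb$ is nonnegative at $s$ and nonpositive at $t$. It vanishes on $T_j$ and is harmonic outside $T_j\cup\{s,t\}$. Put $\rho_j=b^\top G_jb$. The maximum principle, applied in both directions, gives

$$\|G_jb\|_\infty\le\rho_j,\qquad\|G_j^\top b\|_\infty\le\rho_j.$$

By (2), $\|LG_jb\|_1\le4$.

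We have $\rho_0=0$. Also $LG_hb=b$, since the two sides agree outside $o$ and both sum to zero. Applying (1) with $T=\{s,t\}$ gives $\rho_h=1/C$.

Choose the smallest $j$ such that

$$\rho_j\ge\min\{1/C,\ 1/(120\lambda B^2)\}.$$

Then $1\le j\le h$. Apply Lemma 4 to $g=G_jb/\rho_j$, with $A=\{s,t\}$, and note that $g_s-g_t=1$. The resulting $e$ vanishes on $T_{j-1}$, so $G_{j-1}Le=e$. Hence

$$|e_s-e_t|=|(G_{j-1}^\top b)^\top Le|\le\rho_{j-1}\cdot6\lambda B\cdot10B\le\tfrac12.$$

Here we applied (5) to $G_{j-1}^\top b/\rho_{j-1}$. If $\rho_{j-1}=0$, then $G_{j-1}^\top b=0$ and the bound is immediate.

Thus $(\hat\Phi y)_s-(\hat\Phi y)_t\ge1/2$ and $\|y\|_1\le2B$. Since $My=Rg-Rr$,

$$\|\hat My\|_\infty\le2\lambda B+4/\rho_j+4\lambda B\le\Gamma:=4C+486\lambda B^2.$$

The vector $\lambda y/\Gamma$ is feasible, so $D(s,t)\ge\lambda/(2\Gamma)$. ∎

Lemma 5 and (7) give an absolute constant $c_1$ such that

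$$\bar C(s,t)\,|x_s-x_t|\le c_1\lambda B^3\|x\|_\circ.\tag{8}$$

The same bound holds with the norm of the reversed graph, because reversal leaves $C$ unchanged.

**Step 4: Decoding.** Fix $A$ and put $\Lambda=5c_1\lambda kB^4$. Call $f\in\mathbb R^A$ *flat* if $\bar C(s,t)|f_s-f_t|\le\Lambda$ for all distinct $s,t\in A$. A subscript $A$ on a basis matrix selects its rows in $A$.

The decoder finds $K'\in\mathbb R^{A\times A}$ and $Y'\in\mathbb R^{(V\setminus\{o\})\times A}$ subject to these linear constraints:

- (L1) $K'$ has zero row and column sums, and $0\le-K'_{st}\le\bar C(s,t)$ for $s\ne t$.
- (L2) Each column of $Y'$ has $\ell_1$ norm at most $kB$.
- (L3) $\|\hat MY'-(\hat\Phi_A^*)^\top K'\|_{\max}\le4\lambda kB$.
- (L4) Each column of $\hat\Phi_AY'-I$ is flat.

It returns $\hat c_A(s,t)=-K'_{st}$.

*A solution exists.* Take $K'=K_A$. Let column $t$ of $Y'$ be the vector $y$ that Lemma 4 gives for $g_A^t$. Constraint (L1) holds because $c_A\le C\le\bar C$, and (L2) is part of Lemma 4. For (L3),

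$$(\hat\Phi_A^*)^\top K_A\mathbf 1_t=(\hat\Phi^*)^\top Lg_A^t=(\hat\Phi^*)^\top L\Phi y+(\hat\Phi^*)^\top Lr.$$

Entrywise, the first term is within $2\lambda kB$ of $\hat My$ by (4), and the second has magnitude at most $2\lambda kB$. Finally, $\hat\Phi_Ay-\mathbf 1_t$ differs from $e_A$ by a constant vector. It is therefore flat by (8).

*Every solution is accurate.* Let the columns of $Y^*$ be the coefficient vectors that Lemma 4 gives for the reversed vectors $g_A^{s*}$. As above, the columns of $\hat\Phi_A^*Y^*-I$ are flat. We compare consecutive matrices in the list

$$K_A,\qquad K_A\hat\Phi_AY',\qquad(Y^*)^\top\hat MY',\qquad(\hat\Phi_A^*Y^*)^\top K',\qquad K'.$$

1. If $f$ is flat, then $(K_Af)_s=\sum_{t\ne s}c_A(s,t)(f_s-f_t)$ has magnitude at most $k\Lambda$. By (L4), the first two matrices differ entrywise by at most $k\Lambda$.
2. Apply (6) and the identity in (5) to the columns of $\hat\Phi Y'$. By (4) and (L2), the second and third matrices differ by at most $4\lambda k^2B^2$.
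3. By (L3), the third and fourth differ by at most $4\lambda k^2B^2$.
4. Since $K'$ has zero column sums, $(f^\top K')_t=\sum_{s\ne t}K'_{st}(f_s-f_t)$. For flat $f$, (L1) bounds this by $k\Lambda$. So the last two matrices differ by at most $k\Lambda$.

Altogether,

$$\|K'-K_A\|_{\max}\le2k\Lambda+8\lambda k^2B^2=O(k^2\lambda B^4).$$

Here $\lambda=O(q\ell^6/\epsilon)$ and $B=O(\ell^4)$. Removing the padding adds at most 4. This proves part (a).

**Step 5: Patterns.** Complete the estimates with loops

$$\hat c_A(s,s)=\max\Big\{0,\ \hat d(s)-\sum_{t\ne s}\hat c_A(s,t)\Big\}.$$

By (L1), $\hat c_A$ is a balanced graph on $A$. By part (a), its $\ell_1$ distance from the unpadded flow graph $c_A$ is $O(k^2E_k)$.

The walk on $c_A$ is the original walk watched on $A$, and the degree of $o$ is unchanged. So every pattern has its true count in $c_A$. Applying Lemma 1 to $c_A$ and $\hat c_A$, with excursions from $\{o\}$, proves part (b). ∎

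## Privacy-Utility Trade-off

The next theorem identifies the parts of our guarantee that cannot be improved.

**Theorem 3.** *Let $0<\epsilon\le1$.*

*(a) Let $q\ge2$. Fix a balanced graph, a set $A$ with $|A|\ge3$, and $s\in A$ with $\kappa=\kappa_A(s)>0$. There are a candidate $t$ and a balanced graph within $\lceil1/\epsilon\rceil$ neighbor steps with the following property. On one of the two graphs, any ε-differentially private estimator of $p(t)$ has error $\Omega(\min\{1,q/(\epsilon\kappa)\})$ with probability at least $0.1$.*

*(b) Let $q,k\ge3$ and $n\ge1000k$. Suppose that, on every session log, an ε-differentially private release gives all flows on all $k$-subsets of the pool within $E$, with probability at least $1/2$. Then $E=\Omega(kq\log(n/k)/\epsilon)$.*

*(c) Allow unbalanced graphs, and let $q=\epsilon=1$. For infinitely many $n$, there are a family of graphs on $n$ vertices and a set of hitting probabilities, each with two candidates, with the following properties. Any $i$ unit edge changes move each probability by $O(i/n)$. Yet any private release accurate for all of them with probability $0.99$ has error $\Omega(1/\sqrt n)$ on some graph of the family.*

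For constant $k$, part (a) shows that Corollary 1 is tight up to a polylogarithmic factor, locally at every log and for every query. Part (c) shows that no such statement holds for arbitrary directed graphs.

*Proof.* (a) Choose $t$ with $p(t)\le1/2$. Add $a=\lceil1/\epsilon\rceil\lfloor q/2\rfloor$ round trips $s,t,s$. This raises $c_A(s,t)$ by $a$ and leaves the other flows out of $s$ unchanged. So $p(t)$ rises by at least $a/(2(\kappa+a))$. The two output distributions are within a factor $e^2$. On one of the graphs, the error is therefore at least half this gap with probability at least $1/(1+e^2)$.

(b) We use a packing argument (Hardt and Talwar 2010). Put $r=k-2$, fix $t\in V\setminus\{o\}$, and form $r$ disjoint groups of $m=\lfloor(n-2)/r\rfloor$ other pool items. Consider sets containing one item from each group. A greedy choice gives at least $(m/4)^{r/2}$ such sets, any two differing in at least $r/2$ groups.

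For each chosen set $S$, form a log with $a\lfloor q/3\rfloor$ sessions $o,v,t,o$ for every $v\in S$. In this log,

$$c_{S'\cup\{o,t\}}(o,t)=a\lfloor q/3\rfloor\,|S\setminus S'|.$$

So error below $a\lfloor q/3\rfloor r/4$ identifies $S$. Each log is within $ar$ neighbor steps of the empty log. Privacy would then give

$$\tfrac12e^{-\epsilon ar}(m/4)^{r/2}\le1.$$

This fails when $a$ is the largest integer below $\ln(m/16)/(2\epsilon)$, and this integer is $\Omega(\log(n/k)/\epsilon)$.

(c) We use reconstruction (Dinur and Nissim 2003; Dwork and Yekhanin 2008). Let $W$ be an $r\times r$ Hadamard matrix whose first row is all ones, and let $n=2r+2$. For $x\in\{0,1\}^r$, give $v_i$ a single edge to $t_{x_i}$. Give $s_j$ an edge to $v_i$ whenever $W_{ji}=1$.

The probability that the walk from $s_j$ reaches $t_1$ before $t_0$ is an average of at least $r/2$ bits of $x$. After $i$ edge changes, it follows an unchanged two-step path with probability $1-O(i/r)$. This proves the first property.

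Estimates within $1/(20\sqrt r)$ determine each entry of $Wx$ within $3\sqrt r/20$. Inverting $W$ and rounding recovers all but $0.09r$ bits. For uniform $x$, the expected fraction of wrong bits would be at most $0.1$. Flipping one bit takes two edge changes, so privacy forces this fraction to be at least $1/(1+e^2)>0.1$. ∎

## Exploring Web Mining

**Clustering.** In a connected balanced graph, the commute time between $s$ and $t$ is $\|w\|_1/C(s,t)$ (Aldous and Fill 2002, Chapter 2). Thus $C$ is a natural similarity for the single-link website clustering considered by Zhang et al. (2016). Theorem 2 estimates every similarity within $E_2$. At every threshold $\theta$, each true cluster at $\theta+E_2$ therefore lies inside a private cluster. Each private cluster in turn lies inside a true cluster at $\theta-E_2$.

**Other session models.** A state may record the last several actions instead of the last one. Sessions still give closed walks, so the theorems apply to a pool of such states, with $q$ measured in the new graph. A stopping probability $\alpha/(1+\alpha)$, for $0<\alpha\le1$, is modeled by joining each $v$ to a new pool symbol with weight $\alpha d(v)$ in both directions. This at most triples $q$ and the total weight, however small $\alpha$ is.

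**A log in plain format.** Suppose the input is a session log. Enumerate all session logs with at most $N$ steps over the pool and $N$ fixed placeholder strings. Output the first whose flows between distinct items agree with all the estimates within $E_{|A|}$, or the empty log if there is none.

On the event of Theorem 2, a match exists: rename the non-pool strings of the true log with distinct placeholders. The output then preserves all these flows within $2E_{|A|}$. It is ε-differentially private by post-processing. The search takes exponential time.

## Conclusions

Under pure differential privacy, a balanced directed log can support all walk questions about a few pool items at once. For a constant number of items, each hitting probability is released almost as accurately as if it were the only one requested. Rare queries contribute to the answers although they are never named.

Three questions remain. The dependence on $k$ lies between linear and quadratic. The logarithmic factors must be much smaller for practical use. Finally, we do not know how to produce the plain-format log in polynomial time.
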